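# Maximal $L^p$-Regularity of Convex Gradient Flows and of Multistep Schemes for Sectorial Equilibria and Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Perturbed multistep iterations $x_{n+1}=Tx_n+e_n$ are studied for convex minimization with constraints of generalized mixed equilibria and variational inclusions in a Hilbert space. The constraints satisfy a three-point sector condition, which holds for subdifferentials and angle-bounded operators, and $T$ is averaged and has a fixed point. For every $1<p<\infty$, the $\ell^p$-norm of the increments is bounded by a multiple of the $\ell^p$-norm of the errors plus the initial distance to a fixed point. For fixed $p$ and sector constant, and steps at most half their critical values, the bound is linear in the number of constraints, which is optimal. Passing to continuous time extends Brezis's maximal $L^2$-regularity theorem for $u'+\partial\phi(u)\ni g$ to all $1<p<\infty$, for every proper lower semicontinuous convex $\phi$. A weak-type estimate holds at $p=1$.

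**Keywords:** maximal regularity; asymptotic regularity; gradient flow; variational inclusion; generalized mixed equilibrium problem

**MSC:** 47H05; 47H09; 47J25; 34G25

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C$ is a nonempty closed convex subset of $H$. Given a convex $f:H\to\mathbf R$ with $L$-Lipschitz gradient, consider the problem
$$\min_{x\in C}f(x).\tag{1}$$
Its solutions may be subjected to two kinds of constraints. The first is the generalized mixed equilibrium problem of Peng and Yao [1],
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{2}$$
The second is the variational inclusion
$$0\in Bx+Rx.\tag{3}$$
Here $\Theta$ is a monotone bifunction, $\varphi$ is convex, $B$ is inverse strongly monotone and $R$ is maximal monotone.

In [2], Ceng, Postolache, Wen and Yao treated (1) with finitely many such constraints by the scheme
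$$x_{n+1}=P_C[(I-s_nA)T_nv_n+s_ny_n].\tag{4}$$
The point $v_n$ comes from $x_n$ by one forward–backward step per constraint. The mapping $T_n$ is an extrapolated gradient-projection step whose size tends to $2/L$, $A$ is strongly positive, and $y_n$ is a viscosity term. Their Theorem 3 places no condition on the variation of the parameters. Instead, it assumes that $x_{n+1}-x_n\rightharpoonup0$.

This raises the question of how far the size of a perturbation alone controls the increments. Schemes such as (4) have the form
$$x_{n+1}=Tx_n+e_n,\tag{5}$$
with $T$ fixed and nonexpansive. One would like the increments to be as summable as the errors:
$$\sum_n\|x_{n+1}-x_n\|^p\le c\sum_n\|e_n\|^p\quad\text{whenever }x_0\in\mathrm{Fix}(T).\tag{6}$$
This property is called *maximal $\ell^p$-regularity*. Its continuous counterpart asks whether $g\in L^p$ forces $u'\in L^p$ in
$$u'(t)+Ru(t)\ni g(t),\qquad u(0)=u_0.\tag{7}$$

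Three cases have been studied.

(i) *General averaged mappings.* Liang, Fadili and Peyré [3] and Bravo, Cominetti and Pavez-Signé [4] estimated the residuals of (5). The bound in [4] convolves the errors with a kernel of order $n^{-1/2}$. Inequality (6) is false in this generality (Example 2).

(ii) *Linear operators.* De Simon [5] proved maximal $L^p$-regularity for analytic semigroups on Hilbert spaces. Blunck [6] proved (6) for power-bounded operators on such spaces with $\sup_n n\|T^{n+1}-T^n\|<\infty$. These include products of orthogonal projections; see [7–9].

(iii) *Subdifferentials with $p=2$.* For $R=\partial\phi$, Brezis [10, Theorem 3.6] obtained $u'\in L^2$ from the energy identity. See [11] for perturbations of this result.

The linear proofs use superposition, and the energy identity is tied to $p=2$. Moreover, the multistep operator need not have a potential even when all its factors do.

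In this paper, we prove (6) for all $1<p<\infty$ and all averaged mappings that satisfy a three-point sector condition (Theorem 1). This covers the multistep operator for (1)–(3) with sectorial constraints and subcritical steps. The critical gradient step $2/L$ is also covered if the operator is averaged once with the identity (Theorem 2).

We then obtain maximal $L^p$-regularity of (7) for every sectorial maximal monotone $R$ (Theorem 3). In particular, if $\phi$ is proper, lower semicontinuous and convex, $R=\partial\phi$ and $u_0$ minimizes $\phi$, then
$$\|g-u'\|_{L^p}\le\sqrt{p/2}\,\|g\|_{L^p}\quad(p\ge2),\qquad\|g-u'\|_{L^p}\le\frac4{p-1}\|g\|_{L^p}\quad(1<p<2).$$
To our knowledge, no such estimate for general convex $\phi$ was known for any $p\ne2$.

The proofs borrow several classical ideas. For $p<2$, we replace the Calderón–Zygmund decomposition [12] by a second trajectory that pursues the first with bounded errors. For $p>2$, we integrate a level-set inequality, as in Garsia's martingale lemma [13]. Comparison with an unforced solution is familiar from [14], and our dyadic summation over triangles resembles Young's argument [15].

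## 2. Preliminaries

A mapping $B$ is $\eta$-inverse strongly monotone ($\eta$-ism) if $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$. The resolvent of a maximal monotone $R$ is $J_{R,\lambda}=(I+\lambda R)^{-1}$.

A bifunction $\Theta:C\times C\to\mathbf R$ is monotone if $\Theta(x,y)+\Theta(y,x)\le0$. Given also $\varphi:C\to\mathbf R$, the point $u=T_\lambda^{(\Theta,\varphi)}x\in C$ is defined by
$$\langle x-u,y-u\rangle\le\lambda[\Theta(u,y)+\varphi(y)-\varphi(u)],\quad\forall y\in C.\tag{8}$$
We always assume that (8) is solvable for all $x\in H$ and $\lambda>0$; sufficient conditions are recalled in [2, Proposition 2]. By monotonicity, both kinds of resolvent are single-valued and firmly nonexpansive.

For triples $X=(x_1,x_2,x_3)$ and $Y=(y_1,y_2,y_3)$ in $H^3$, with indices modulo 3, put
$$[X,Y]=\sum_r\langle x_{r+1}-x_r,y_{r+1}-y_r\rangle,\quad|X|^2=[X,X],\quad\omega(X,Y)=\sum_r\langle x_r,y_{r+1}-y_{r-1}\rangle.$$
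The form $\omega$ is skew. Neither form changes when one vector is added to all entries of a triple. Subtracting $x_1$ from the entries of $X$ therefore gives $|\omega(X,Y)|\le|X||Y|$. Mappings act on triples entrywise.

**Definition 1.** *Let $\sigma\ge1$.*

- *A monotone operator $R$ is $\sigma$-sectorial if $|\omega(Y,X)|\le\sigma[Y,X]$ whenever $y_r\in Rx_r$ for $r=1,2,3$.*
- *A monotone bifunction $\Theta$ is $\sigma$-sectorial if $|\Theta_+-\Theta_-|\le-\sigma(\Theta_++\Theta_-)$ for all triples in $C$, where $\Theta_\pm=\sum_r\Theta(x_r,x_{r\pm1})$.*

Set $P_\pm=\sum_r\langle y_r,x_{r\pm1}-x_r\rangle$. Then $\omega(Y,X)=P_+-P_-$ and $[Y,X]=-(P_++P_-)$. So the first condition reads
$$(\sigma+1)P_\pm+(\sigma-1)P_\mp\le0,\tag{9}$$
and the second is (9) with $\Theta_\pm$ in place of $P_\pm$.

**Remark 1.** Subdifferentials of convex functions are 1-sectorial, because $P_\pm\le0$. An $\eta$-strongly monotone and $\beta$-Lipschitz operator is $(\beta/\eta)$-sectorial.

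A monotone operator is *angle-bounded* [16,17] if, on its graph,
$$\langle y_1-y_3,x_3-x_2\rangle\le\gamma\langle y_1-y_2,x_1-x_2\rangle.$$
The left side equals $P_-+\langle y_1-y_2,x_1-x_2\rangle$. Hence $P_-\le\gamma[Y,X]$, and likewise for $P_+$. Such an operator is therefore $(1+2\gamma)$-sectorial.

**Definition 2.** *A nonexpansive mapping $T$ is $(\kappa,\tau)$-sectorial, where $\kappa,\tau\ge0$, if all triples $X$ in its domain satisfy*
$$|X-TX|^2\le\kappa\,(|X|^2-|TX|^2),\tag{S1}$$
$$|\omega(TX,X)|\le\tau\,(|X|^2-|TX|^2).\tag{S2}$$

Taking $X=(x,y,y)$ shows that (S1) is equivalent to
$$\|(x-Tx)-(y-Ty)\|^2\le\kappa\,\delta(x,y),\qquad\delta(x,y):=\|x-y\|^2-\|Tx-Ty\|^2.\tag{10}$$
Thus (S1) says that $T$ is averaged.

**Lemma 1.** *The following statements hold.*

(i) *If $R$ and $\Theta$ are $\sigma$-sectorial, then $J_{R,\lambda}$ and $T_\lambda^{(\Theta,\varphi)}$ are $(1,\sigma/2)$-sectorial. In particular, $P_C$ is $(1,1/2)$-sectorial.*

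(ii) *If $B$ is $\eta$-ism and $\sigma$-sectorial and $0<\lambda<2\eta$, then $I-\lambda B$ is $(\kappa,\sigma(1+\kappa)/2)$-sectorial with $\kappa=\lambda/(2\eta-\lambda)$.*

(iii) *If $0<\lambda\le2/L$, then $I-\lambda\nabla f$ is nonexpansive and satisfies* (S2) *with $\tau=1/2$.*

**Proof.** (i) Firm nonexpansivity gives (S1). Let $U$ be the image of $X$ and put $Y=X-U$. We claim that $|\omega(Y,U)|\le\sigma[Y,U]$. For $J_{R,\lambda}$, this follows from $y_r\in\lambda Ru_r$. For the equilibrium resolvent, (8) gives $P_\pm\le\lambda\Theta_\pm$ on the triple $U$, and (9) applies. Now use
$$\omega(U,X)=\omega(U,Y),\qquad|X|^2-|U|^2=2[Y,U]+|Y|^2.$$

(ii) Put $T=I-\lambda B$ and $Y=BX$. Then $\omega(TX,X)=-\lambda\omega(Y,X)$ and
$$|X|^2-|TX|^2=2\lambda[Y,X]-\lambda^2|Y|^2\ge\lambda(2-\lambda/\eta)[Y,X]\ge\lambda(2\eta-\lambda)|Y|^2.$$
Both conditions follow, since $(2-\lambda/\eta)^{-1}=(1+\kappa)/2$.

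(iii) We use the standard inequality (see [18, Theorem 18.15])
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.$$
It shows that $\nabla f$ is $(1/L)$-ism, which gives nonexpansivity. For $Y=\nabla f(X)$, it also gives $P_\pm\le-|Y|^2/(2L)$. Hence
$$\lambda|\omega(Y,X)|\le\lambda\big([Y,X]-|Y|^2/L\big)\le\tfrac12\big(|X|^2-|X-\lambda Y|^2\big).\qquad\square$$

**Lemma 2.** *Let $T=T_m\cdots T_1$, where each $T_i$ is nonexpansive and satisfies* (S2) *with constant $\tau$.*

(i) *If each $T_i$ satisfies* (S1) *with constant $\kappa_i$, and $\kappa=\sum\kappa_i$, then $T$ is $(\kappa,\tau+\kappa/2)$-sectorial.*

(ii) *If all factors but one satisfy* (S1)*, and $\kappa$ is the sum of their constants, then $(I+T)/2$ is $(1,\tau+2\kappa+1)$-sectorial.*

The averagedness constant in (i) is known; see [19].

**Proof.** Put $X^0=X$, $X^i=T_iX^{i-1}$, $Y_i=X^i-X^{i-1}$ and $Y=TX-X$. The numbers $\delta_i=|X^{i-1}|^2-|X^i|^2\ge0$ add up to $\delta_*=|X|^2-|TX|^2$. Since $\omega$ is skew,
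$$\omega(TX,X)=\sum_i\omega(X^i,X^{i-1})-\sum_{j<i}\omega(Y_i,Y_j).$$
Therefore
$$|\omega(TX,X)|\le\tau\delta_*+\sum_{j<i}|Y_i||Y_j|.$$
Let $s$ be the sum of $|Y_i|$ over the factors assumed to satisfy (S1). Then $s\le\sum\sqrt{\kappa_i\delta_i}\le\sqrt{\kappa\delta_*}$.

In case (i), $|Y|\le s$ and the double sum is at most $s^2/2$.

In case (ii), the remaining factor has $|Y_i|\le|Y|+s$. The double sum is then at most $s^2/2+s(|Y|+s)\le2s^2+|Y|^2/2$. For $S=(I+T)/2$, we conclude from
$$\omega(SX,X)=\tfrac12\omega(TX,X),\quad|X-SX|^2=\tfrac14|Y|^2,\quad|X|^2-|SX|^2=\tfrac12\delta_*+\tfrac14|Y|^2.\qquad\square$$

**Lemma 3.** *Let $\{x_k\}_{k\in\mathbf Z}\subset H$ have finitely many nonzero increments $v_k=x_{k+1}-x_k$. Let $\mathcal D$ be a finite subset of $\{1,2,4,\dots\}$, and put*
$$w_k=\sum_{h\in\mathcal D}h^{-1}(2x_k-x_{k+h}-x_{k-h}).$$
*Then $\|w\|_2\le6\|v\|_2$.*

**Proof.** The sequence $w$ is a finite convolution of $v$. Its Fourier multiplier is $\sum_hh^{-1}|1-\zeta^h|^2/(\zeta-1)$, where $|\zeta|=1$. With $s=|1-\zeta|\in(0,2]$, the modulus of the multiplier is at most $\sum_h\min\{hs,4/(hs)\}$.

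Let $t\in(2,4]$ be the first of the numbers $s,2s,4s,\dots$ that exceeds 2. The last sum is at most $t+8/t\le6$. Plancherel's theorem finishes the proof. $\square$

A *strong solution* of (7) on $[0,b]$ is continuous, is absolutely continuous on compact subintervals of $(0,b)$, and satisfies (7) almost everywhere. A *weak solution* is a uniform limit of strong solutions whose right sides tend to $g$ in $L^1$.

**Lemma 4** ([10, Chapter III], [20])**.** *Let $R$ be maximal monotone, $u_0\in\overline{D(R)}$ and $g\in L^1(0,b;H)$. Then* (7) *has a unique weak solution $u$. It is strong if it is absolutely continuous on compact subintervals of $(0,b)$.*

*Let $h=b/n$, let $g_k$ be the mean of $g$ on $(kh,(k+1)h]$, and put $u_{k+1}=J_{R,h}(u_k+hg_k)$. Then $\max_{k\le n}\|u_k-u(kh)\|\to0$ as $n\to\infty$.*

## 3. Main Results

In this section, $T:C\to C$ is nonexpansive and $q\in\mathrm{Fix}(T)$. For any sequence $\{x_k\}\subset C$, write
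$$e_k=x_{k+1}-Tx_k,\qquad a_k=x_k-Tx_k,\qquad\rho_k=\|a_k\|.$$
Since $x_{k+1}-x_k=e_k-a_k$, it suffices to estimate the residuals $\rho_k$.

A *test sequence* starts at a fixed point and has finitely many nonzero errors. We say that $T$ has property $\mathrm{MR}_p(\Gamma)$, where $\Gamma>0$, if $\|\rho\|_p\le\Gamma\|e\|_p$ for all test sequences.

**Proposition 1.** (i) *If $T$ has $\mathrm{MR}_p(\Gamma)$, then every sequence in $C$ satisfies, for $0\le l\le n$,*
$$\Big(\sum_{k=l}^n\rho_k^p\Big)^{1/p}\le\Gamma\Big[(l+1)^{1/p-1}\|x_0-q\|+\Big(\sum_{k=0}^{n-1}\|e_k\|^p\Big)^{1/p}\Big].\tag{11}$$

(ii) *If $T$ has $\mathrm{MR}_2(\Gamma)$, then it has $\mathrm{MR}_p(4\Gamma/(p-1))$ for $1<p<2$. Moreover, every sequence in $C$ satisfies, for $\nu>0$,*
$$\#\{0\le k\le n:\rho_k>\nu\}\le\frac{4\Gamma}\nu\Big(\|x_0-q\|+\sum_{k=0}^{n-1}\|e_k\|\Big).\tag{12}$$

**Proof.** For (11) and (12), replace the terms after $x_n$ by the exact orbit of $x_n$, and put $x_{-1}=q$ in front. This produces a test sequence with $e_{-1}=x_0-q$.

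**Step 1.** We construct a pursuing sequence. Take a test sequence $\{x_k\}$ and numbers $\mu_k\ge0$. Let $\{z_k\}$ start at the same point. Obtain $z_{k+1}$ by moving from $Tz_k$ straight towards $x_{k+1}$ through the distance $\min\{\mu_k,\|x_{k+1}-Tz_k\|\}$. By convexity, $z_{k+1}\in C$.

Put $\hat e_k=z_{k+1}-Tz_k$ and $d_k=\|x_k-z_k\|$. Then
$$d_{k+1}+\|\hat e_k\|=\|x_{k+1}-Tz_k\|\le d_k+\|e_k\|.\tag{13}$$
Also $\|\hat e_k\|\le\mu_k$, with equality if $d_{k+1}>0$. Hence $d_{k+1}\le\max\{0,d_k+\|e_k\|-\mu_k\}$.

**Step 2.** We prove (i). Let $\alpha=\|x_0-q\|/(l+1)$ and choose
$$\mu_{-1}=\alpha,\qquad\mu_k=\|e_k\|+\alpha\quad(0\le k<l),\qquad\mu_k=\|e_k\|\quad(k\ge l).$$
Then $d_k\le(l-k)\alpha$ for $0\le k\le l$, and $z_k=x_k$ for $k\ge l$. Apply $\mathrm{MR}_p(\Gamma)$ to $\{z_k\}$ and use Minkowski's inequality.

**Step 3.** We show that, for a constant choice $\mu_k=\mu>0$,
$$\sum_k\|\hat e_k\|^2\le2\sum_k\min\{\|e_k\|^2,\mu\|e_k\|\}.\tag{14}$$
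By (13), $\sum\|\hat e_k\|\le\sum\|e_k\|$. So only finitely many $d_k$ are positive, and $\{z_k\}$ is a test sequence.

Let $j$ and $j+r$ be consecutive zeros of $d$. It suffices to prove (14) on the block $j\le k<j+r$. If $r=1$, then $\hat e_j=e_j$ and $\|e_j\|\le\mu$, so the claim is clear.

If $r\ge2$, let $s$ be the sum of $\|e_k\|$ over the block. By (13),
$$s\ge\sum\|\hat e_k\|\ge(r-1)\mu\ge r\mu/2.$$
Since $\min\{t^2,\mu t\}\ge\mu t-\mu^2/4$, we get
$$\sum\min\{\|e_k\|^2,\mu\|e_k\|\}\ge\mu s-r\mu^2/4\ge\mu s/2\ge\tfrac12\sum\|\hat e_k\|^2.$$

**Step 4.** We prove (ii). If $d_k=0$, then $\rho_k=\|z_k-Tz_k\|$. If $d_k>0$, then $\|\hat e_{k-1}\|=\mu$. Applying $\mathrm{MR}_2(\Gamma)$ to $\{z_k\}$ and using (14), we obtain
$$\sum_k\min\{\rho_k/\Gamma,\mu\}^2\le2\sum_k\|\hat e_k\|^2\le4\sum_k\min\{\|e_k\|^2,\mu\|e_k\|\}.\tag{15}$$
The choice $\mu=\nu/\Gamma$ gives (12). For $1<p<2$,
$$\int_0^\infty\min\{t,\mu\}^2\mu^{p-3}d\mu=\frac{2t^p}{p(2-p)},\qquad\int_0^\infty\min\{t^2,\mu t\}\mu^{p-3}d\mu=\frac{t^p}{(p-1)(2-p)}.$$
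Integrating (15) therefore yields
$$\|\rho\|_p\le\Gamma\Big(\frac{2p}{p-1}\Big)^{1/p}\|e\|_p\le\frac{4\Gamma}{p-1}\|e\|_p.\qquad\square$$

We turn to $p>2$. Suppose that $T$ satisfies (S1) and $\{x_k\}$ is a test sequence. For large $k$, (10) gives $\rho_k^2\le\kappa(\|x_k-q\|^2-\|x_{k+1}-q\|^2)$, so $\rho\in\ell^2$. Also $\rho_0=0$.

For $\nu>0$, the set $\{k:\rho_k>\nu\}$ is thus a finite union of maximal finite intervals, which we call *runs*. The residual is at most $\nu$ immediately before and after each run. We will integrate over $\nu$ using
$$\int_0^t\nu^j\,(p-2)\nu^{p-3}d\nu=\frac{p-2}{p-2+j}\,t^{p-2+j}\qquad(p>2,\ j=0,1,2).\tag{16}$$

The case of one proximal mapping shows the method and gives a better constant.

**Proposition 2.** *Let $\phi$ be proper, lower semicontinuous and convex on $H$. Then $T=J_{\partial\phi,\lambda}$ has $\mathrm{MR}_p(\sqrt{p/2})$ for all $p\ge2$ and $\lambda>0$.*

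**Proof.** We may take $\lambda=1$. Put $u_k=Tx_k$. Then $a_k\in\partial\phi(u_k)$ and $u_k-u_{k-1}=e_{k-1}-a_k$. On a run $\{j+1,\dots,n\}$, convexity gives
$$\sum_{k=j+1}^n\langle a_k,u_k-u_{k-1}\rangle\ge\phi(u_n)-\phi(u_j)\ge\langle a_j,u_n-u_j\rangle.$$
Thus $\sum\langle a_k-a_j,e_{k-1}-a_k\rangle\ge0$. Furthermore,
$$\begin{aligned}2\langle a_k-a_j,e_{k-1}-a_k\rangle&=2\langle a_k-a_j,e_{k-1}\rangle-\|a_k-a_j\|^2-\rho_k^2+\rho_j^2\\&\le\|e_{k-1}\|^2-\rho_k^2+\nu^2.\end{aligned}$$
Summing over all runs, we find
$$\sum_{\rho_k>\nu}(\rho_k^2-\nu^2)\le\sum_{\rho_k>\nu}\|e_{k-1}\|^2.$$
For $p>2$, (16) and Hölder's inequality give
$$\tfrac2p\|\rho\|_p^p\le\sum_{k\ge1}\rho_k^{p-2}\|e_{k-1}\|^2\le\|\rho\|_p^{p-2}\|e\|_p^2.$$
The case $p=2$ follows by letting $p\downarrow2$. $\square$

The next estimate replaces the potential $\phi$ by the sector condition.

**Proposition 3.** *Let $T$ be $(\kappa,\tau)$-sectorial and put $K=1+\kappa+\tau$. Let $n\ge2$ and $\nu>0$. Suppose that $x_0,\dots,x_n\in C$ satisfy $\rho_0,\rho_n\le\nu$ and $\rho_k>\nu$ for $0<k<n$. Put*
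$$F=\sum_{k=1}^{n-1}\rho_k,\qquad G^2=\sum_{k=1}^{n-1}\rho_k^2,\qquad E^2=\sum_{k=0}^{n-1}\|e_k\|^2.$$
*Then, for every $\beta\in(0,1/2]$,*
$$G^2-\nu F\le\beta G^2+3600K^2\beta^{-3}E^2.\tag{17}$$

**Proof.** We will show that, for every $\theta\in(0,1/2]$,
$$G^2-\nu F\le K(16\theta G^2+31GE+12E^2)+\frac2\theta GE.\tag{18}$$
With $\theta=\beta/(32K)$, the right side is at most
$$\frac\beta2G^2+\frac{80K}\beta GE+12KE^2\le\beta G^2+\big(3200K^2\beta^{-3}+12K\big)E^2,$$
which gives (17).

Note that $F\le\sqrt n\,G$, $\nu\le G$ and $n\nu^2\le2G^2$. By nonexpansivity,
$$\|x_k-T^kx_0\|\le\sum_{j<k}\|e_j\|,\qquad\|T^{k+1}x_0-T^kx_0\|\le\nu.\tag{19}$$
Hence $\rho_k\le\nu+2\sqrt n\,E$, and so $G^2-\nu F\le2nGE$. This proves (18) when $\theta n<1$.

From now on, let $\theta n\ge1$. Choose a power of two $h_0\ge1$ with $\theta n/2<h_0\le\theta n$, and put $\mathcal D=\{1,2,4,\dots,h_0\}$. Then
$$h_0\nu^2\le2\theta G^2\le G^2.\tag{20}$$

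**Step 1.** We extend the sequence to $\mathbf Z$. Let $n'=n+h_0$ and set
$$x_k=x_0\quad(k<0),\qquad x_k=T^{k-n}x_n\quad(n<k\le n'),\qquad x_k=x_{n'}\quad(k>n').$$
Then $\rho_k\le\nu$ outside $\{1,\dots,n-1\}$. For the rest of this proof, $e_k$ denotes the original error for $0\le k<n$ and zero otherwise. Thus
$$\tilde e_k:=x_{k+1}-Tx_k=e_k+a_0\mathbf 1_{\{k<0\}}+a_{n'}\mathbf 1_{\{k\ge n'\}}.\tag{21}$$

The increment $v_k=x_{k+1}-x_k$ equals $e_k-a_k$ for $0\le k<n'$ and vanishes otherwise. All sums over $k$ below are therefore finite, and
$$\|v\|_2\le E+\big(G^2+(1+h_0)\nu^2\big)^{1/2}\le E+2G.\tag{22}$$
Inequalities (19) remain valid up to $k=n'$. Together with the construction, they give
$$\|x_k-x_j\|\le\nu|k-j|+2\sqrt n\,E\qquad(j,k\in\mathbf Z),\tag{23}$$
$$\|x_k-x_0\|\le\nu k+\sqrt k\,E,\qquad\|x_{n'}-x_{n'-k}\|\le\nu k\qquad(0\le k\le h_0).\tag{24}$$

**Step 2.** We bound the dissipation over all scales. With $\delta$ as in (10), put
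$$D_h=\sum_k\delta(x_k,x_{k+h})\ge0,\qquad D=\sum_{h\in\mathcal D}D_h/h.$$
Since $Tx_k=x_{k+1}-\tilde e_k$,
$$\|Tx_{k+h}-Tx_k\|^2\ge\|x_{k+h+1}-x_{k+1}\|^2-2\langle x_{k+h+1}-x_{k+1},\tilde e_{k+h}-\tilde e_k\rangle.$$
Summation over $k$ gives
$$D_h\le2\sum_k\langle x_{k+h+1}-x_{k+1},\tilde e_{k+h}-\tilde e_k\rangle.$$

Insert (21) in the last sum. The term $a_0$ contributes only for $-h\le k<0$, and by (24) its total is at most $h\nu(\nu h+\sqrt h\,E)$. The term $a_{n'}$ contributes only for $n'-h\le k<n'$, and its total is at most $\nu^2h^2$. Shifting the index in the remaining part, we get
$$\frac{D_h}h\le\frac2h\sum_k\langle2x_{k+1}-x_{k+1+h}-x_{k+1-h},e_k\rangle+4\nu^2h+2\nu\sqrt h\,E.$$
Now $\sum_{\mathcal D}h\le2h_0$ and $\sum_{\mathcal D}\sqrt h\le\frac72\sqrt{h_0}$. Lemma 3, (20) and (22) yield
$$D\le12\|v\|_2E+16\theta G^2+7GE\le16\theta G^2+31GE+12E^2.\tag{25}$$

**Step 3.** We compare the smallest and largest scales. Define
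$$\psi(x,y)=\langle(x-Tx)+(y-Ty),x-y\rangle,\qquad\Psi_h=\sum_k\psi(x_k,x_{k+h}).$$
For $X=(x,y,z)$, direct expansion shows that
$$\psi(x,y)+\psi(y,z)-\psi(x,z)=\omega(TX,X).$$
Apply (S2) to $(x_k,x_{k+h},x_{k+2h})$ and sum over $k$. This gives
$$2\Psi_h-\Psi_{2h}\le\tau(2D_h+D_{2h}).$$
Dividing by $2h$ and summing over $h\in\mathcal D\setminus\{h_0\}$, we obtain
$$\Psi_1\le\Psi_{h_0}/h_0+2\tau D.\tag{26}$$

**Step 4.** We estimate $\Psi_1$ from below and $\Psi_{h_0}$ from above. For $0\le k<n'$,
$$\psi(x_k,x_{k+1})=\tfrac32\rho_k^2+\tfrac12\rho_{k+1}^2-\tfrac12\|a_{k+1}-a_k\|^2-\langle a_k+a_{k+1},e_k\rangle.$$
For other $k$, the left side vanishes. By (10) and $D_1\le D$,
$$\Psi_1\ge2G^2-\tfrac\kappa2D-2(G^2+\nu^2)^{1/2}E\ge2G^2-\tfrac\kappa2D-3GE.\tag{27}$$

Next, a shift of the index gives
$$\Psi_{h_0}=\sum_k\langle a_k,x_{k-h_0}-x_{k+h_0}\rangle.$$
Only the indices $-h_0<k<n+2h_0$ contribute, and $3h_0$ of them lie outside $\{1,\dots,n-1\}$. By (23) and (20),
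$$\frac{\Psi_{h_0}}{2h_0}\le\Big(\nu+\frac{\sqrt n\,E}{h_0}\Big)(F+3h_0\nu)\le\nu F+6\theta G^2+\Big(\frac2\theta+5\Big)GE.\tag{28}$$

Combining (26)–(28), we arrive at
$$G^2-\nu F\le\Big(\tau+\frac\kappa4\Big)D+6\theta G^2+\Big(\frac2\theta+7\Big)GE.$$
Since $\tau+\kappa/4\le K-1$, inequality (25) now gives (18). $\square$

**Theorem 1.** *Let $T:C\to C$ be $(\kappa,\tau)$-sectorial with a fixed point $q$. Put $K=1+\kappa+\tau$ and*
$$c_p=340(p-1)^2\quad(p\ge2),\qquad c_p=\frac{1360}{p-1}\quad(1<p<2).$$
*Then $T$ has $\mathrm{MR}_p(c_pK)$ for every $1<p<\infty$. Every sequence in $C$ satisfies* (11) *with $\Gamma=c_pK$ and* (12) *with $\Gamma=340K$. In particular,*
$$\Big(\sum_{k\ge0}\|x_{k+1}-x_k\|^p\Big)^{1/p}\le(1+c_pK)\Big[\|x_0-q\|+\Big(\sum_{k\ge0}\|e_k\|^p\Big)^{1/p}\Big].$$

**Proof.** Take a test sequence and $p>2$. Put $\beta=1/(2(p-1))$ and $b_k=\|e_{k-1}\|^2+\|e_k\|^2$ for $k\ge1$. Applying Proposition 3 to every run gives
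$$\sum_{\rho_k>\nu}(\rho_k^2-\nu\rho_k)\le\sum_{\rho_k>\nu}\big(\beta\rho_k^2+3600K^2\beta^{-3}b_k\big).$$
Integrate by means of (16). The left side becomes $\|\rho\|_p^p/(p-1)=2\beta\|\rho\|_p^p$. Since $\|\rho\|_p$ is finite,
$$\beta\|\rho\|_p^p\le3600K^2\beta^{-3}\sum_k\rho_k^{p-2}b_k\le7200K^2\beta^{-3}\|\rho\|_p^{p-2}\|e\|_p^2.$$
Hence $\|\rho\|_p\le240\sqrt2\,K(p-1)^2\|e\|_p\le c_pK\|e\|_p$.

Letting $p\downarrow2$ gives $\mathrm{MR}_2(340K)$. The remaining assertions follow from Proposition 1 and $\|x_{k+1}-x_k\|\le\rho_k+\|e_k\|$. $\square$

We now return to (1), with $M$ constraints of type (2) and $N$ of type (3). Put $m=M+N+1$ and make the following assumptions.

- For $i\le M$, $\Theta_i$ is $\sigma$-sectorial and $J_{i,\lambda}=T_\lambda^{(\Theta_i,\varphi_i)}$.
- For $M<i<m$, $R_i$ is maximal monotone and $\sigma$-sectorial, $D(R_i)\subset C$, and $J_{i,\lambda}=J_{R_i,\lambda}$.
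- For $i<m$, $B_i:C\to H$ is $\eta_i$-ism and $\sigma$-sectorial, and $0<\lambda_i<2\eta_i$.
- $J_{m,\lambda}=P_C$, $B_m=\nabla f$ and $\eta_m=1/L$.

Set $U_{i,\lambda}=J_{i,\lambda}(I-\lambda B_i)$ and $W=U_{m,\lambda_m}\cdots U_{1,\lambda_1}$. With $\kappa_i=\lambda_i/(2\eta_i-\lambda_i)$, define $T$ and $\kappa_*$ in either of two ways:

(a) $0<\lambda_m<2/L$, $\;T=W$, $\;\kappa_*=m+\sum_{i\le m}\kappa_i$;

(b) $0<\lambda_m\le2/L$, $\;T=(I+W)/2$, $\;\kappa_*=m+\sum_{i<m}\kappa_i$.

If $\lambda_i\le\eta_i$ for all indices in the sum, then $\kappa_*\le2m$. Let $\Omega$ be the set of common solutions of the $m$ problems.

**Theorem 2.** (i) *If $\mathrm{Fix}(W)\ne\emptyset$, then Theorem 1 applies to $T$ with $K\le6\sigma\kappa_*$.*

(ii) *Suppose that $\Omega\ne\emptyset$. Let $T_n$ be built like $T$, with steps $\lambda_{i,n}\in(0,2\eta_i]$. Let $x_0\in C$, let $s_n\in[0,1]$, let $\{y_n\}\subset H$ be bounded, and put*
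$$x_{n+1}=P_C[(1-s_n)T_nx_n+s_ny_n],\qquad\varepsilon_n=s_n+\sum_i|\lambda_{i,n}-\lambda_i|.$$
*If $1<p<\infty$ and $\sum\varepsilon_n^p<\infty$, then $\sum\|x_{n+1}-x_n\|^p<\infty$. Without any summability assumption, there is a constant $c$ such that*
$$\|x_{n+1}-x_n\|\le c\,(\log n)^2\Big(\frac1n+\max_{n/2\le k\le n}\varepsilon_k\Big),\quad\forall n\ge8.\tag{29}$$

**Proof.** (i) By Lemma 1, all $2m$ factors of $W$ satisfy (S2) with constant $\sigma\kappa_*$. Their (S1) constants add up to $\kappa_*$, where in case (b) the gradient step is left out. Lemma 2 gives $K=1+\frac32\kappa_*+\sigma\kappa_*$ in case (a) and $K=3+2\kappa_*+\sigma\kappa_*$ in case (b). Both are at most $6\sigma\kappa_*$.

(ii) Take $q\in\Omega$ and let $r=\max\{\|x_0-q\|,\sup_n\|y_n-q\|\}$. Each $U_{i,\lambda}$ with $0<\lambda\le2\eta_i$ is nonexpansive and fixes $q$. Thus all iterates and intermediate points lie within distance $r$ of $q$.

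If $u=U_{i,\lambda}x$, the definition of the resolvent gives
$$u=J_{i,\mu}\Big(u+\frac\mu\lambda(x-u)-\mu B_ix\Big).$$
Consequently, for $\|x-q\|\le r$,
$$\|U_{i,\mu}x-U_{i,\lambda}x\|\le\frac{|\mu-\lambda|}\lambda\|x-u\|\le\frac{2r}\lambda|\mu-\lambda|.$$
Changing the factors one at a time, we obtain
$$\|e_n\|=\|x_{n+1}-Tx_n\|\le2rs_n+2r\sum_i\frac{|\lambda_{i,n}-\lambda_i|}{\lambda_i}=O(\varepsilon_n).$$
The first assertion now follows from Theorem 1.

For (29), apply (11) to $x_{\lceil n/2\rceil},\dots,x_n$ with $l=\lfloor n/2\rfloor$ and $p=\log n\ge2$. Since $(l+1)^{1/p}\le n^{1/p}<3$, this gives
$$\rho_n\le3c_pK\Big(\frac{2r}n+\max_{n/2\le k<n}\|e_k\|\Big).$$
It remains to use $c_p\le340(\log n)^2$ and $\|x_{n+1}-x_n\|\le\rho_n+\|e_n\|$. $\square$

The constants for a resolvent do not depend on its step size. This allows us to pass to continuous time.

**Theorem 3.** *Let $R$ be maximal monotone and $\sigma$-sectorial, and put $\Gamma_p=(2+\sigma/2)c_p$. If $R=\partial\phi$ with $\phi$ proper, lower semicontinuous and convex, one may instead take*
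$$\Gamma_p=\sqrt{p/2}\quad(p\ge2),\qquad\Gamma_p=\frac4{p-1}\quad(1<p<2).$$
*Let $u$ be the weak solution of* (7) *with $u_0\in\overline{D(R)}$ and $g\in L^1(0,b;H)$. Fix any $q\in D(R)$ and $\xi\in Rq$.*

(i) *If $1<p<\infty$ and $g\in L^p(0,b;H)$, then $u$ is a strong solution. For every $t_0\in(0,b)$, it belongs to $W^{1,p}(t_0,b;H)$ and*
$$\|g-\xi-u'\|_{L^p(t_0,b)}\le\Gamma_p\Big(t_0^{1/p-1}\|u_0-q\|+\|g-\xi\|_{L^p(0,b)}\Big).\tag{30}$$
*If $u_0=q$, this holds on $(0,b)$ with the first term omitted.*

(ii) *For every $g\in L^1(0,b;H)$, we have $u(t)\in D(R)$ for almost every $t$. More precisely, with $\mathrm{dist}(\xi,\emptyset)=\infty$ and for all $\nu>0$,*
$$\big|\{t\in(0,b):\mathrm{dist}(\xi,Ru(t))>\nu\}\big|\le\frac{4\Gamma_2}\nu\big(\|u_0-q\|+\|g-\xi\|_{L^1(0,b)}\big).$$

**Proof.** Replacing $R$ by $R-\xi$ and $g$ by $g-\xi$ preserves the hypotheses. So assume $\xi=0$.

**Step 1.** We discretize as in Lemma 4. Put $T=J_{R,h}$ and $x_k=u_k+hg_k$ for $0\le k<n$. Then $Tq=q$ and
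$$e_k=hg_{k+1}\quad(k<n-1),\qquad a_k=hw_k,\qquad w_k:=g_k-\frac{u_{k+1}-u_k}h\in Ru_{k+1}.$$
By Lemma 1 and Theorem 1, $T$ has $\mathrm{MR}_p(\Gamma_p)$. For $R=\partial\phi$, use Propositions 1 and 2 instead.

Let $w^h$ and $g^h$ equal $w_k$ and $g_k$ on $(kh,(k+1)h]$. Let $u^h$ be the piecewise linear interpolant of the $u_k$. Then $(u^h)'=g^h-w^h$, and $u^h\to u$ uniformly.

**Step 2.** We prove (i). Apply (11) with $l=\lfloor t_0/h\rfloor$ and multiply by $h^{1/p-1}$. Since $(l+1)h\ge t_0$ and $\|g^h\|_{L^p}\le\|g\|_{L^p}$,
$$\|w^h\|_{L^p(t_0,b)}\le\Gamma_p\Big(t_0^{1/p-1}\|u_0+hg_0-q\|+\|g\|_{L^p(0,b)}\Big).$$
Here $hg_0\to0$, and $g^h\to g$ in $L^p$. Thus $(u^h)'$ is bounded in the reflexive space $L^p(t_0,b;H)$. It follows that $u\in W^{1,p}(t_0,b;H)$ and $w^h\rightharpoonup g-u'$ in $L^p(t_0,b;H)$.

Weak lower semicontinuity gives (30), and $u$ is strong by Lemma 4. If $u_0=q$, let $t_0\downarrow0$.

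**Step 3.** We prove (ii). Inequality (12) at the level $h\nu$ gives
$$\big|\{t:\|w^h(t)\|>\nu\}\big|\le\frac{4\Gamma_2}\nu\big(\|u_0-q\|+\|g\|_{L^1}\big).$$
If $\mathrm{dist}(0,Ru(t))>\nu$, then $\|w^h(t)\|>\nu$ for all small $h$. Otherwise, a weak cluster point of $w^h(t)$ would have norm at most $\nu$, and by maximal monotonicity it would belong to $Ru(t)$.

The same closedness property shows that $t\mapsto\mathrm{dist}(0,Ru(t))$ is lower semicontinuous, hence measurable. Fatou's lemma gives the estimate. Letting $\nu\to\infty$ shows that $u(t)\in D(R)$ almost everywhere. $\square$

The following examples show which restrictions are needed.

**Example 1** (linear growth in $m$ is optimal)**.** In $\mathbf R^2$, let $P_j$ project onto the line through the origin at angle $j\pi/m$, where $m\ge2$. Put $T=P_m\cdots P_1$. Lemmas 1 and 2 give $K=3(m+1)/2$.

For $w=(1,0)$, we have $Tw=-\cos^m(\pi/m)\,w$. The sequence $x_k=(-1)^kw$ satisfies
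$$\rho_k\ge1,\qquad\|e_k\|=1-\cos^m(\pi/m)\le\frac{\pi^2}{2m}.$$
Letting $n\to\infty$ in (11) forces $\Gamma\ge2m/\pi^2$ for every $p$.

**Example 2** (monotonicity is not enough)**.** On $\mathbf C=\mathbf R^2$, let $Rz=itz$ with $t>0$. Then $T=J_{R,1}$ is multiplication by $\mu=(1+it)^{-1}$. For $x_k=(\mu/|\mu|)^k$,
$$\frac{\rho_k}{\|e_k\|}=\frac t{\sqrt{1+t^2}-1}\ge\frac2t.$$
Take the direct sum over $t=1,\frac12,\frac13,\dots$. This is a bounded monotone linear operator whose resolvent has $\mathrm{MR}_p(\Gamma)$ for no $p$ and $\Gamma$.

**Example 3** (the critical step must be relaxed)**.** Let $C=H$, $M=N=0$, $f=L\|\cdot\|^2/2$ and $\lambda_m=2/L$. Then $W=-I$. Its exact orbits have $\rho_k=2\|x_0\|$ for all $k$, so (11) fails for $W$.

**Example 4** (the endpoints)**.** Let $H=\ell^2$, $R=\mathrm{diag}(2^j)_{j\ge1}$, $u_0=0$ and $b=1$. This $R$ is a subdifferential. Let $g(t)$ be the $j$th unit vector when $2^{-j}<1-t\le2^{1-j}$.

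If $1-t\le2^{-j}$, the $j$th coordinate of $Ru(t)$ is at least $\int_1^2\exp(-s)\,ds>1/5$. Hence $\|Ru(t)\|\ge\sqrt J/5$ when $1-t\le2^{-J}$. Taking $J=\lfloor p\rfloor$ gives
$$\|g-u'\|_{L^p}\ge\sqrt{\lfloor p\rfloor}/10,\qquad\|g\|_{L^p}=1.$$
So the order $\sqrt p$ in Theorem 3 is optimal, and the estimate fails for $p=\infty$. The linear map $g\mapsto Ru$ is its own adjoint up to reversal of time. By duality, the strong estimate also fails for $p=1$.

**Remark 2.** We do not claim that the order $p^2$ in Theorem 1, or the order $1/(p-1)$ as $p\downarrow1$, is optimal.
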